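# Optimal Scaling of Proximal Langevin for the Nuclear Norm Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The nuclear norm distribution, with density $\propto e^{-\lambda\|X\|_*}$ on $n\times m$ matrices, has been simulated with a proximal Langevin chain tuned to accept $57.4\%$ of its proposals. That rule was derived for smooth targets. In this article, we find the limiting law of the log acceptance ratio, and show that the correct rule depends on the shape of the matrix. If $m/n$ tends to a constant larger than one, the proposal variance scales as $n^{1/3}/\lambda^2$ and the optimal acceptance rate is $0.574$. For square matrices, it scales as $1/(\lambda^2\log n)$ and the optimal rate is $0.452$. We give an explicit formula for the crossover, which occurs when $m-n$ is of order $\log n$. Finally, we extend the square and crossover results to denoising and completion posteriors, for data drawn from the model.

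## 1 Introduction

A radiologist wants error bars on a denoised scan; an economist wants them on the missing cells of a panel; a statistician wants to see what her low rank prior actually believes. Each of them ends up running a Markov chain over matrices, and each must choose its step size.

Segert and Wycoff (2025) developed the theory of a natural prior for such tasks: the nuclear norm distribution $\mathrm{NND}_{n,m}(\lambda)$, with density $\propto e^{-\lambda\|X\|_*}$. They simulate it with the proximal Langevin method of Pereyra (2016), a Metropolis–Hastings chain with proposal

$$X'=S_{\lambda\delta/2}(X)+\sqrt\delta\,Z. \tag{1}$$

Here $S_t$ soft-thresholds the singular values by $t$, and $Z$ has iid standard normal entries. They adapt $\delta$ until the acceptance rate is $0.574$, both for the prior and for posteriors, and most of their matrices are square.

Is this the right rule for this distribution, and how large a step does the distribution allow? Existing theory suggests two conflicting answers. The nuclear norm is smooth at matrices of full rank, which points to the classical rule. On square matrices it also has a kink along the hypersurface $\det X=0$, which points to the rule for the Laplace distribution. We show that neither is right for square matrices. With $p$ the number of coordinates, the comparison is as follows.

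| Target | $\delta$ relative to the variance of a coordinate | Optimal acceptance |
|---|---|---|
| Smooth product (known) | $p^{-1/3}$ | $0.574$ |
| Laplace product (known) | $p^{-2/3}$ | $0.360$ |
| NND, $m/n\to c\in(1,\infty)$ | $p^{-1/3}$ | $0.574$ |
| NND, $m-n=o(\log n)$ | $p^{-1/2}/\log p$ | $0.452$ |

## 2 Background

We review optimal scaling for Langevin proposals, with a focus on targets that are not smooth.

The first row of the table is due to Roberts and Rosenthal (1998). It was extended to regular changes of measure from a Gaussian by Pillai et al. (2012), and to proximal proposals in that setting by Pillai (2022). Crucinio et al. (2023) treat proximal proposals on product targets and prove the second row; theirs is the closest earlier work.

Vogrinc and Kendall (2021) obtain other anomalous rates from product targets roughened by fractional Brownian motion. The number $0.452$ is the limit of their Langevin rates as the Hurst index tends to zero. Both of these nonsmooth analyses use a log acceptance ratio that is a sum of independent terms, a structure that the NND lacks.

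For nonsmooth targets without product structure, Liu and Tong (2026) give lower bounds on acceptance rates and spectral gaps. Tolbert (2026) applies their work to nuclear norm posteriors, and observes that Langevin proposals perform better than the available guarantee suggests. We know of no scaling limit for a nuclear norm target.

Our tools come from random matrix theory. They are the loop equation (Johansson, 1998), its use within Stein's method (Lambert et al., 2019), the method of characteristics for resolvents (see, e.g., Huang and Landon, 2019), and the second order Poincaré inequality (Chatterjee, 2009).

## 3 Theoretical Analysis

Throughout, $n\le m$, $d=m-n$ and $n\to\infty$. The current state $X$ is drawn from the target, and $\Lambda$ is the log Metropolis–Hastings ratio, so the acceptance rate is $\mathbb E\min(1,e^\Lambda)$. Rescaling $X$ shows that only $\lambda^2\delta$ matters, so we take $\lambda=1$ in all proofs. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\Phi$ for the normal distribution function.

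### 3.1 Basic Properties

Let $\mu$ be the density of $(X,X')$, and let $\mu^\dagger$ be the same density with its arguments swapped. Then $\Lambda=\log(\mu^\dagger/\mu)$. Two consequences hold for any positive density $\mu$, including one with further variables that are not swapped.

**Proposition 3.1.** *For $t>0$, replacing $\mu$ by $\tilde\mu$ changes $\mathbb E\min(t,e^\Lambda)$ by at most $2(1+t)\,\mathrm{TV}(\mu,\tilde\mu)$. If these expectations converge for every $t$ to those of a real random variable, then $\Lambda$ converges to that variable in law.*

*Proof.* The expectation equals $\int\min(t\mu,\mu^\dagger)$, which gives the bound. It is concave in $t$, with right derivative $P(e^\Lambda>t)$. Derivatives of convergent concave functions converge wherever the limit is differentiable. ∎

The next proposition spares us from computing the mean of $\Lambda$.

**Proposition 3.2.** *Let $c_n$ be continuous on $[0,\delta_n]$, with $c_n(0)=0$. Suppose that for all step sizes $\delta_n'\le\delta_n$, the laws of $\Lambda-c_n(\delta_n')$ are tight and each limit point is $N(0,\sigma^2)$ with $\sigma^2\le C_0$. If $\Lambda-c_n(\delta_n)\Rightarrow N(0,\sigma^2)$ at step size $\delta_n$, then $\Lambda\Rightarrow N(-\sigma^2/2,\sigma^2)$.*

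*Proof.* Swapping gives the standard identity $\mathbb E f(\Lambda)=\mathbb E f(-\Lambda)e^\Lambda$ (Vogrinc and Kendall, 2021, Proposition 3). For continuous $f$ of compact support it passes to weak limits, so any limit $N(c,\sigma^2)$ of $\Lambda$ has $c=-\sigma^2/2$.

It remains to show that $c_n(\delta_n)$ is bounded. If it were not, continuity would give $\delta_n'$ with $|c_n(\delta_n')|=C_0+1$ along a subsequence, contradicting what we just showed. ∎

### 3.2 Square and Nearly Square Matrices

Let $K_1$ be the modified Bessel function of the second kind, and set

$$\omega(t)=tK_1(t),\quad \omega(0)=1,\qquad \psi(x)=2+x-(2+3x+2x^2)e^{-x}.$$

We now state the main result. Its proof is given in Appendices A–C.

**Theorem 3.3.** *Suppose $(m-n)/\log n\to\alpha\in[0,\infty)$ and $\lambda^2\delta\log n\to h\in(0,\infty)$. Then $\Lambda\Rightarrow N(-\sigma^2/2,\sigma^2)$ and the acceptance rate tends to $2\Phi(-\sigma/2)$, where*

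$$\sigma^2=\sigma_\alpha(h)^2=\frac{2h^2}{\pi^4}\int_0^\infty\omega\Big(\frac{\pi^2\alpha x}{2h}\Big)^2\,\frac{\psi(x)}{x^3}\,dx. \tag{2}$$

*In particular, for square matrices, and whenever $m-n=o(\log n)$,*

$$\sigma=\frac{\sqrt3}{\pi^2}\,h.$$

The last formula follows from (2) by two integrations by parts. Indeed $\psi''=(5x-2x^2)e^{-x}$, so $\int\psi/x^3=\frac12\int\psi''/x=\frac32$.

Informally, the mechanism is this. A square $\mathrm{NND}(1)$ matrix has of order $\log n$ singular values per unit length near zero. One proposal mixes the singular vectors whose singular values are within about $\delta\log n$ of each other. The kink is therefore felt collectively, by about $\delta\log^2 n$ singular values, and those closest to zero contribute negligibly. This is why a few extra columns change nothing, even though they raise the codimension of the singular set.

### 3.3 Rectangular Matrices

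When $m-n$ is proportional to $n$, the spectrum stays far from zero and the classical scaling returns. The proof is in Appendix D.

**Theorem 3.4.** *Suppose $m/n\to c\in(1,\infty)$. There are constants $\kappa_n$, bounded away from $0$ and $\infty$, such that $\Lambda\Rightarrow N(-\sigma^2/2,\sigma^2)$ whenever $\kappa_n^2(\lambda^2\delta)^3/n\to\sigma^2<\infty$.*

## 4 Simulation and Bayesian Inference

We now discuss what these limits imply for computation.

### 4.1 Tuning the Step Size

In both regimes $|X'-X|^2/(nm\delta)\to1$ in $L^1$. The expected squared jump per entry is thus $\delta\,(2\Phi(-\sigma/2)+o(1))$. As is customary, we call a tuning *optimal* if it maximizes the rescaled limit of this quantity. In Theorem 3.3, that limit is $2h\,\Phi(-\sigma_\alpha(h)/2)$.

**Corollary 4.1.** *If $m-n=o(\log n)$, the optimal acceptance rate is $0.452\ldots$, attained at $\delta\approx8.57/(\lambda^2\log n)$. In the setting of Theorem 3.4 it is $0.574\ldots$. For $0<\alpha<\infty$, every optimal rate lies strictly between these two values, and it tends to the latter as $\alpha\to\infty$.*

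*Proof.* Put $x=\sigma/2$ and $\beta=\partial\log\sigma/\partial\log\delta$. A maximizer satisfies $\beta x\Phi'(x)=\Phi(-x)$. This equation has a unique positive root, which decreases with $\beta$. For $\beta=1$ the root is $x\approx0.7518$, and for $\beta=3/2$ it is $x\approx0.5618$. This gives the first two claims.

Now let $\alpha>0$. Since $\omega'<0$, equation (2) gives $\beta>1$. Substituting $x=2ht/(\pi^2\alpha)$ in the integral (2) shows that $2\beta$ is a weighted average of the function $x\psi'(x)/\psi(x)$. This function is less than $3$, because the power series of the exponential gives

$$e^x(3\psi-x\psi')=(6+2x)e^x-(6+8x+5x^2+2x^3)>0.$$

Hence $\beta<3/2$. Finally, $\sigma$ is bounded at maximizers, so (2) forces $h/\alpha\to0$ as $\alpha\to\infty$. Since $\psi(x)\sim5x^3/6$ at zero, dominated convergence gives $\beta\to3/2$. ∎

### 4.2 Denoising and Completion Posteriors

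Let $\Omega$ be any deterministic $0/1$ mask. Suppose we observe $Y=\Omega\odot(X+\gamma E)$, with $E$ standard normal and $\lambda,\gamma$ known. The proximal gradient proposal is

$$X'=S_{\lambda\delta/2}\Big(X+\frac{\delta}{2\gamma^2}\,\Omega\odot(Y-X)\Big)+\sqrt\delta\,Z. \tag{3}$$

When all entries are observed, one may instead use the proximal map of the whole posterior. This replaces $\delta$ by $\delta/(1+\delta/2\gamma^2)$ in the mean of (3).

The entries of $X$ have variance of order $n/\lambda^2$. The condition below therefore says that the signal-to-noise ratio is bounded.

**Theorem 4.2.** *Suppose $\liminf\lambda^2\gamma^2/n>0$. Draw $Y$ from its marginal law and $X$ from the posterior. Then Theorem 3.3 holds, with the same $\sigma$, for the log acceptance ratio of either posterior sampler.*

*Proof.* Marginally, $X$ follows the prior and is independent of $E$. Consider a second law, in which $(X,X')$ comes from (1) and $Y=\Omega\odot(\frac{X+X'}2+\gamma E)$. Its likelihood for $Y$ is symmetric in $X$ and $X'$, so its log ratio is that of Theorem 3.3. By Proposition 3.1, it suffices to show that the two laws are $o(1)$ apart in total variation.

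Let $\Xi=\frac\delta{2\gamma}\Omega\odot E$ and $W(X)=X-S_{\delta/2}(X)$. The map $W$ is the projection onto an operator norm ball, so it is firmly nonexpansive and $|W|\le\delta\sqrt n/2$. Integrating by parts, first in $\Xi$ and then in $X$,

$$\begin{aligned}\mathbb E|W(X+\Xi)-W(X)|^2&\le\mathbb E\langle W(X+\Xi),\Xi\rangle\\&=\frac{\delta^2}{4\gamma^2}\mathbb E\big\langle\Omega\odot W(X+\Xi),\nabla\|X\|_*\big\rangle\le\frac{\delta^3n}{8\gamma^2}.\end{aligned}$$

This is $o(\delta)$, so we may replace the mean in (3) by $S_{\delta/2}(X)+\Xi$. The mean of the other sampler differs from that in (3) by $O(\delta^2/\sqrt n)$ in $L^2$, which is also negligible.

Given $X$, both laws are now Gaussian and independent across entries, and they agree on unobserved entries. Put $q=\sqrt\delta/2\gamma$. On an observed entry, the pair $\big((X'-S_{\delta/2}X)/\sqrt\delta,\ (Y-X)/\gamma\big)$ equals $(Z+qE,E)$ under the first law, and $(Z,E+qZ-W(X)/2\gamma)$ under the second. The covariances differ by $O(q^2)$. The Kullback–Leibler divergence is therefore $O(nmq^4+|W|^2/\gamma^2)=O(\delta^2)$. ∎

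## 5 Discussion

Proximal Langevin on the square nuclear norm distribution follows neither the smooth rule nor the Laplace rule. In the limit, tuning to $0.574$ rather than $0.452$ costs only about $5\%$ in squared jump distance. The larger effect is on the step size, whose order differs by a factor $n^{1/3}\log n$ between the square and rectangular cases.

Several questions remain. We have not treated $\log n\ll m-n\ll n$, except through the limit $\alpha\to\infty$. Our optimization is within the stated scaling windows, and we prove no upper bound on mixing times. Theorem 4.2 averages over the data and holds $\lambda$ and $\gamma$ fixed. Finally, we have run no simulations, and since the large parameter is $\log n$, finite-size corrections may be substantial.

## References

- H. Brascamp and E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
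- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- F. Crucinio, A. Durmus, P. Jiménez and G. Roberts (2023). Optimal scaling results for Moreau–Yosida Metropolis-adjusted Langevin algorithms. arXiv:2301.02446.
- J. Huang and B. Landon (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. *Probab. Theory Related Fields* 175.
- K. Johansson (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91.
- G. Lambert, M. Ledoux and C. Webb (2019). Quantitative normal approximation of linear statistics of β-ensembles. *Ann. Probab.* 47.
- S. Liu and X. Tong (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.
- M. Pereyra (2016). Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.* 26.
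- N. Pillai (2022). Optimal scaling for the proximal Langevin algorithm in high dimensions. arXiv:2204.10793.
- N. Pillai, A. Stuart and A. Thiéry (2012). Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. *Ann. Appl. Probab.* 22.
- G. Roberts and J. Rosenthal (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60.
- S. Segert and N. Wycoff (2025). A probabilistic basis for low-rank matrix learning. arXiv:2510.05447.
- C. Tolbert (2026). Nuclear norm-regularized Bayesian matrix completion. arXiv:2609.30078.
- J. Vogrinc and W. Kendall (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31; arXiv:1910.09485.

## Appendix A: Variance Inequalities

Write $F^\circ=F-\mathbb EF$. We use two published inequalities.

- **Brascamp and Lieb (1976).** Under a density $e^{-U}$ on a convex domain with $\nabla^2U\succ0$, we have $\operatorname{Var}F\le\mathbb E\,\mathcal Q$, where $\mathcal Q=\langle\nabla F,(\nabla^2U)^{-1}\nabla F\rangle$. Applying this to $|F^\circ|^{p/2}$ gives $\|F^\circ\|_p\le C_p\|\mathcal Q^{1/2}\|_p$ for $p\ge2$. The Gaussian Poincaré inequality is a special case.
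- **Chatterjee (2009, Theorem 2.2).** If $F$ is a $C^2$ function of a standard Gaussian vector and has variance $\sigma^2$, then $\mathrm{TV}(F^\circ,N(0,\sigma^2))\le2\sqrt5\,\sigma^{-2}(\mathbb E|\nabla F|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}$.

Let $v$ be smooth, convex and increasing on $(0,\infty)$. If $X$ has density $\propto e^{-\sum v(s_i)}$, its ordered singular values have density proportional to

$$\prod_is_i^de^{-v(s_i)}\prod_{i<j}|s_i^2-s_j^2| \tag{4}$$

(see Segert and Wycoff, 2025, Section 3.3).

**Lemma A.1.** *If $|\partial_iF(s)|\le K(s)\,y/(y^2+s_i^2)$ for all $i$ and some fixed $y>0$, then $\|F^\circ\|_p\le C_p\|K\|_p$, with $C_p$ depending only on $p$. The same holds if the bound is a sum of two such terms with different values of $y$.*

*Proof.* Use the coordinates $r_i=\sqrt{s_i}$. For a direction $\dot r$, put

$$u_i=2r_i\dot r_i,\qquad e_{ij}=\frac{u_i+u_j}{s_i+s_j},\qquad f_{ij}=\frac{u_i-u_j}{s_i-s_j}.$$

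The Hessian of the negative log density in this direction is

$$\mathcal H=\sum_i\Big(v''+\frac{v'}{2s_i}+\frac{2d+1}{4s_i^2}\Big)u_i^2+\sum_{i<j}(e_{ij}^2-e_{ij}f_{ij}+f_{ij}^2)\ \ge\ \frac14\sum_{i,j}e_{ij}^2.$$

If $0\le g_i\le Ky/(y^2+s_i^2)$, then $g_ig_j(s_i+s_j)^2\le K^2$. By Cauchy–Schwarz,

$$\Big(\sum_i g_i\Big)\Big|\sum_i g_iu_i\Big|=\frac12\Big|\sum_{i,j}g_ig_j(s_i+s_j)e_{ij}\Big|\le K\Big(\sum_i g_i\Big)\mathcal H^{1/2}.$$

The gradient of $F$ is a signed sum of at most four such vectors. Hence $\mathcal Q\le16K^2$. ∎

## Appendix B: The Spectrum Near Zero

Fix $\varepsilon\in(0,1)$ and let $v(s)=\sqrt{\varepsilon^2+s^2}$. Until Appendix C.5, we study the Langevin chain for the smoothed potential $V=\sum v(s_i)$. Put

$$N=\frac{\log n}\pi,\qquad b=\frac{\pi\alpha}2,\qquad\eta=N\delta.$$

Thus $d/N\to2b$ and $\eta\to h/\pi$. We now also allow $h=0$.

By orthogonal invariance we may take $X=\operatorname{diag}(s)$. Let $D=\nabla V(X)=\operatorname{diag}(v'(s))$, let $B_t$ be an independent matrix Brownian motion, and set

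$$X_t=X-\tfrac\delta2D+B_t,\qquad0\le t\le\delta.$$

The proposal is $X_\delta$. The matrix $X_0$ is diagonal, with entries $\tilde s_i=(1+O(\delta))s_i$. We write $\mathbb E_s$ for expectation given $s$.

For $z=y^2\ge\varepsilon^2$, define

$$w=\sqrt{z+b^2},\qquad \ell_z=\tfrac12\log\det(I+XX^\top/z),\qquad R_z=\operatorname{tr}(zI+XX^\top)^{-1}.$$

Constants below may depend on $\varepsilon$, on $p$, and on bounds for $\eta$ and $d/N$, but not on $n$, $z$ or $t$. Let $\Delta$ be the Laplacian in $X$. Direct differentiation gives $2\partial_z\ell_z=R_z-n/z$ and

$$\Delta\ell_z=zR_z^2+(d-1)R_z-z\partial_zR_z,\qquad\langle\nabla\ell_z,\nabla\ell_{z'}\rangle=\frac{zR_z-z'R_{z'}}{z-z'}. \tag{5}$$

It also gives $|\partial_z^kR_z|\le C_kR_z/z^k$ and $|\nabla\partial_z^kR_z|^2\le C_kR_z/z^{2k+2}$.

**Lemma B.1.** *At $X$, and at $X_t$ uniformly in $t$, we have $\|R_z\|_p\le CN/y$. Moreover, $R_z/N\to1/(w+b)$ in $L^p$, together with all $z$-derivatives, locally uniformly in $z$.*

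*Proof.* We start at $X$. Lemma A.1 gives $\|R_z^\circ\|_p\le C/z$. Put

$$M(y)=y\,\mathbb ER_{y^2},\qquad A(y)=\int_y^\infty M(x)\frac{dx}x=\mathbb E\sum_i\frac{\arctan(s_i/y)}{s_i}.$$

Integration by parts gives $\mathbb E\Delta\ell_z=\mathbb E\sum_is_iv'(s_i)/(z+s_i^2)$. Each summand is within $Cy/(z+s_i^2)$ of $\frac2\pi\arctan(s_i/y)/s_i$. So (5) gives

$$M^2+dM/y=\tfrac2\pi A+O(M+y^{-2}). \tag{6}$$

Since $\mathbb E\langle X,\nabla V\rangle=nm$, we have $\mathbb E\sum s_i\le n(m+\varepsilon)$. Also $1/(y+s)\le\arctan(s/y)/s\le1/y$. By Jensen's inequality, $1/3\le A(n)\le1$ for large $n$.

Let $L=\log(n/y)$, so that $dA/dL=M$. For $\log^2n\le y\le n$, equation (6) gives $M\ge c>0$ and $M=\sqrt{2A/\pi}+O(1)$. Therefore

$$d\sqrt A/dL=(2\pi)^{-1/2}+O\big((1+L)^{-1/2}\big).$$

For $\varepsilon\le y\le\log^2n$, equation (6) gives $0\le d\sqrt A/dL\le C$. Hence $\frac2\pi A(y)\sim N^2$ on this second range. Now (6) yields $M\le CN$ for all $y\ge\varepsilon$. It also shows that $\mathbb ER_z/N$ tends to the positive root of $zr^2+2br=1$, which is $1/(w+b)$.

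We turn to $X_t$. Put $\rho(t,z)=\mathbb E_sR_z(X_t)$ and $Q=z\rho^2+d\rho$. The heat equation, (5) and the Gaussian Poincaré inequality give

$$\partial_t\rho=\partial_zQ+\partial_z\big[z\operatorname{Var}_sR_z-\rho-z\partial_z\rho\big]=\partial_zQ+O(\rho/z).$$

Thus $\partial_tQ=(2z\rho+d)\partial_zQ+O(Q)$. Follow the characteristic $\dot z=-(2z\rho+d)=-\sqrt{4zQ+d^2}$ backwards from $(t,z)$ to $(0,z_0)$. With $Q_*=\sup_{z\ge\varepsilon^2}Q(0,z)$, we find

$$Q(t,z)=e^{O(\delta)}Q(0,z_0),\qquad0\le\sqrt{z_0}-\sqrt z\le C\delta\big(\sqrt{Q_*}+d\big).$$

We have $R_z(X_0)=(1+O(\delta))R_z(X)$, and $R_z$ is monotone in $z$. Summing the bounds $\|yR_{y^2}^\circ\|_p\le C/y$ over $y=2^j\varepsilon$ therefore gives $\|Q_*\|_p\le CN^2$. Monotonicity also gives $Q(0,\cdot)/N^2\to1$ in probability, locally uniformly. So $z_0$ is tight, $Q(t,z)/N^2\to1$ in probability, and $\|\rho\|_p\le CN/y$.

These conclusions pass from $\rho$ to $R_z(X_t)$ by Gaussian concentration, since $\sqrt{R_z}$ is $C/z$-Lipschitz in $X$. The derivatives converge by taking difference quotients, as every $\partial_z^kR_z/N$ is bounded in $L^p$. ∎

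For $k\ge1$, define

$$\tau_k=z^k\operatorname{tr}(zI+XX^\top)^{-k},\qquad\theta_k=y\langle D,\nabla\tau_k\rangle.$$

Both are bounded in absolute value by $C\tau_1$. Their $L^p$ norms at $X_t$ are therefore $O(Ny)$. Their fluctuations are much smaller.

**Lemma B.2.** *At $X_t$, we have $\|\tau_k^\circ\|_p+\|\theta_k^\circ\|_p\le C$.*

*Proof.* Write $\hat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$ and $G=(\hat X_t-\mathrm iy)^{-1}$. Then $2\tau_k+d=\operatorname{tr}(y^2GG^*)^k$. With $D$ frozen, the derivative of $\tau_k$ or $\theta_k$ in a direction $E$ is a bounded linear combination of terms

$$y\operatorname{tr}(\hat E\,G'PG''),\qquad G',G''\in\{G,G^*\},\quad\|P\|\le1. \tag{7}$$

So the squared gradient is at most $C|G|^2=C(2\tau_1+d)/z$. By Lemma B.1 and the Gaussian Poincaré inequality, the fluctuations around the conditional means are $O(1)$ in $L^p$.

For the conditional means we use Lemma A.1. Let $\Pi$ have as columns the basis vectors with indices $j$ and $n+j$. By (7), the derivative in $s_j$ is at most $Cy\|G\Pi\|^2+Cv''(s_j)$, where the second term accounts for $D$. Since $v''(s)\le\varepsilon/(\varepsilon^2+s^2)$, it suffices to show that

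$$\mathbb E_s\|G\Pi\|^2\le K(s)/(y^2+s_j^2), \tag{8}$$

with $K$ independent of $j$ and bounded in every $L^p$.

Remove the indices $j,n+j$ from $\hat X_t$. Let $G_1$ be the resolvent of what remains, let $U$ be the off-diagonal block, and put $\Sigma=U^\top G_1U$. Let $J$ be the $2\times2$ swap matrix. The Schur complement formula gives

$$g:=\Pi^\top G\Pi=\big((\tilde s_j+(B_t)_{jj})J-\mathrm iy-\Sigma\big)^{-1},\qquad\|G\Pi\|^2\le\|g\|^2\big(1+\|\Sigma\|/y\big),$$

where we used $G_1^*G_1=\operatorname{Im}G_1/y$. Put $\zeta=(\|\Sigma\|+|(B_t)_{jj}|)/y$. From $\|g\|\le1/y$ and the formula for $g$, we get $\tilde s_j\|g\|\le2+\zeta$. Hence $\|G\Pi\|^2\le C(1+\zeta)^3/(y^2+s_j^2)$.

The two columns of $U$ are Gaussian, independent of each other and of $G_1$, and each is supported on one of the two blocks. The diagonal blocks of $G_1$ are $\mathrm iy$ times those of $G_1^*G_1$. Given $G_1$, the mean of $\Sigma$ thus has norm at most $ty|G_1|^2$, and its fluctuation has $L^3$ norm at most $Ct|G_1|$. Interlacing gives $y^2|G_1|^2\le2\tau_1+d+C$. So (8) holds with $K=C\,\mathbb E_s\big(1+\delta(\tau_1+d)/z\big)^3$. ∎

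By Hölder's inequality, any fixed polynomial $P$ of degree at most $j$ in the variables $d,\tau_k,\theta_k$ satisfies

$$\|P(X_t)\|_p\le C(Ny)^j,\qquad\|P(X_t)^\circ\|_p\le C(Ny)^{j-1}. \tag{9}$$

**Lemma B.3.** *The quantities $z\Delta\ell_z$ and $y^3\langle D,\nabla\Delta\ell_z\rangle$ are such polynomials of degree at most $2$. The quantities $z^2\Delta^2\ell_z$, $z^3|\nabla\Delta\ell_z|^2$ and $z^3|\nabla^3\ell_z|^2$ are such polynomials of degree at most $3$.*

*Proof.* By (5), $z\Delta\ell_z=\tau_1^2+(d-1)\tau_1+\tau_2$. Since $\tau_1=n+2z\partial_z\ell_z$ and $z\partial_z\tau_k=k(\tau_k-\tau_{k+1})$, every $z\Delta\tau_k$ is also quadratic. For $f,g\in\{\ell_z,\tau_1,\tau_2,\dots\}$, the product $z\langle\nabla f,\nabla g\rangle$ is a multiple of some $\tau_l-\tau_{l+1}$.

By the chain rule, $z\Delta$ raises the degree of a polynomial in $d,\tau_k$ by at most one. Likewise $z\langle\nabla\cdot,\nabla\cdot\rangle$ sends degrees $i,j$ to $i+j-1$, where $\ell_z$ counts as degree one. Induction on $k$, using

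$$2\langle\nabla^{k+1}f,\nabla^{k+1}g\rangle=\Delta\langle\nabla^kf,\nabla^kg\rangle-\langle\nabla^k\Delta f,\nabla^kg\rangle-\langle\nabla^kf,\nabla^k\Delta g\rangle,$$

shows that $z^k\langle\nabla^kf,\nabla^kg\rangle$ has degree at most $i+j+k-2$. Finally, $y\langle D,\nabla\cdot\rangle$ sends $\tau_k$ to $\theta_k$, and so does not raise degrees. ∎

## Appendix C: Nearly Square Limit Proof

### C.1 Reduction to a Trapezoid Error

Since $\int_0^\infty\log(1+s^2/x^2)\,dx=\pi s$, we have

$$V=n\varepsilon+\int\ell_z\,\nu(dz),\qquad\nu(dz)=\frac{\mathbf 1_{z>\varepsilon^2}\,dz}{\pi\sqrt{z-\varepsilon^2}}.$$

Note that $y^{-3/2}$ is $\nu$-integrable. Write $B=B_\delta$ and $D'=\nabla V(X_\delta)$, and define

$$T[f]=f(X_0)-f(X_\delta)+\tfrac12\langle\nabla f(X_0)+\nabla f(X_\delta),B\rangle.$$

We write $\simeq$ between random variables whose difference has variance tending to zero. We claim that $\Lambda\simeq T[V]$.

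The log ratio is $\Lambda=V(X)-V(X_\delta)+\frac12\langle D+D',B\rangle-\frac\delta8|D+D'|^2$. Hence

$$\begin{aligned}\Lambda-T[V]={}&\Big[V(X)-V(X_0)-\tfrac\delta4\langle D,\nabla V(X_0)\rangle-\tfrac\delta8|D|^2\Big]-\tfrac\delta8|D'|^2\\&+\tfrac12\langle D-\nabla V(X_0),B\rangle-\tfrac\delta4\langle D,D'-\nabla V(X_0)\rangle.\end{aligned}$$

We bound the four terms in turn.

1. The bracket is a function of $s$ with $i$th derivative $O(\delta/(\varepsilon^2+s_i^2))$. Its standard deviation is $O(\delta)$ by Lemma A.1.
2. We have $|D'|^2=n-\varepsilon^2R_{\varepsilon^2}(X_\delta)$, which has bounded variance by Lemma B.2.
3. The third term has variance at most $C\delta^3\,\mathbb ER_{\varepsilon^2}=O(\delta^2)$.
4. Apply Itô's formula to $\langle D,\nabla\ell_z(X_t)\rangle$. As in (7), its squared gradient is at most $C|G|^2/z$, so the martingale part has $L^2$ norm $O(y^{-3/2})$. The drift part has standard deviation $O(y^{-2})$, by (9) and Lemma B.3. Integrating against $\nu$, the last term has standard deviation $O(\delta)$.

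This proves the claim.

### C.2 Removing Large Scales

Given $s$, expand $f(X_\delta)=\sum_{k\ge0}f_k$ into Hermite components of degree $k$ in $B$. These are eigenfunctions of the Ornstein–Uhlenbeck operator, so $\langle\nabla f(X_\delta),B\rangle=\sum kf_k+\delta\Delta f(X_\delta)$. Therefore

$$T[f]=f(X_0)+\tfrac12\langle\nabla f(X_0),B\rangle+\sum_{k\ge0}\big(\tfrac k2-1\big)f_k+\tfrac\delta2\Delta f(X_\delta). \tag{10}$$

The heat equation gives

$$\mathbb E_sT[f]=\tfrac14\int_0^\delta t\,\mathbb E_s\Delta^2f(X_t)\,dt,\qquad f_1=\Big\langle\nabla f(X_0)+\tfrac12\int_0^\delta\mathbb E_s\nabla\Delta f(X_t)\,dt,\ B\Big\rangle.$$

The $k=2$ term of (10) vanishes, and $\sum k(k-1)(k-2)\mathbb Ef_k^2=\delta^3\mathbb E|\nabla^3f(X_\delta)|^2$. Applying the Poincaré inequality to the last term of (10), we obtain

$$\mathbb E\operatorname{Var}_sT[f]\le C\delta^3\sup_t\mathbb E\big[|\nabla\Delta f|^2+|\nabla^3f|^2\big](X_t).$$

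For $f=\ell_z$, Lemma B.3 and (9) bound this by $Cy^{-3}$. They also bound the standard deviation of $\mathbb E_sT[\ell_z]$ by $Cy^{-2}$. Thus

$$\|T[\ell_z]^\circ\|_2\le Cy^{-3/2}.$$

We may therefore restrict $\nu$ to a bounded interval, prove a central limit theorem there, and then let the interval grow. All estimates in C.3 and C.4 are uniform on bounded intervals.

### C.3 Linearization

From now on we index $\ell$ by $w$. Write $\ell_w'=\partial_w\ell_w=wR_z+\text{const}$, and let $e_w=\frac12\Delta\ell_w-N\ell_w'$. By (5),

$$2e_w=\text{const}+(2z\,\mathbb ER_z+d-2Nw)R_z^\circ+z(R_z^\circ)^2-R_z^\circ-z\partial_zR_z^\circ.$$

Since $z/(w+b)=w-b$, Lemma B.1 shows that the coefficient in parentheses is $o(N)$, and so is its $w$-derivative. Put $u=w+w'$. Lemmas B.1 and B.2, with (5), give

$$\|e_w^\circ\|_2=o(N),\qquad\big\||\nabla e_w|\big\|_2=o(N^{3/2}),\qquad\frac{\langle\nabla\ell_w,\nabla\ell_{w'}\rangle}N\to\frac1u\ \text{ in }L^p. \tag{11}$$

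These hold at $X_t$, and at $X$ (the case $\delta=0$). They remain true after differentiating in $w$ or $w'$.

Let $w_t=w+N(\delta-t)$. The Itô drift of $\ell_{w_t}(X_t)$ is $e_{w_t}(X_t)$, and that of its gradient is $\nabla e_{w_t}(X_t)$. So

$$\begin{aligned}\ell_w(X_\delta)&\simeq\ell_{w+\eta}(X_0)+\int_0^\delta\langle\nabla\ell_{w_t}(X_t),dB_t\rangle,\\ \mathbb E_s\nabla\ell_w(X_\delta)&=\nabla\ell_{w+\eta}(X_0)+o_{L^2}(\sqrt N),\end{aligned} \tag{12}$$

and likewise for $\ell_w'$. Also $\frac\delta2\Delta\ell_w(X_\delta)\simeq\eta\ell_w'(X_\delta)$.

Let $f_{w,k}$ be the Hermite components of $\ell_w(X_\delta)$. Substituting into (10) gives $T[\ell_w]\simeq T_0+T_1+T_2$, where

$$\begin{aligned}T_0&=(\ell_w-\ell_{w+\eta}+\eta\ell_{w+\eta}')(X),\\T_1&=\tfrac12\big\langle\nabla(\ell_w-\ell_{w+\eta}+2\eta\ell_{w+\eta}')(X_0),B\big\rangle,\\T_2&=\sum_{k\ge2}\big(\tfrac k2-1+\eta\partial_w\big)f_{w,k}.\end{aligned}$$

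Here $T_0=\int_0^\eta(\ell_{w+\eta}'-\ell_{w+x}')\,dx$. We have replaced $X_0$ by $X$ in this term, which changes it by a quantity of standard deviation $O(\delta)$, by Lemma A.1.

### C.4 Normality and Variance Computation

Let $g(u)=-\frac12\log u$ and $\partial=d/du$. In limiting formulas, $\eta$ denotes $h/\pi$.

*The term $T_0$.* Let $\chi$ be a finite signed measure of compact support, and put $F=\int\ell_w'\,d\chi$ and $H=\int\ell_w\,d\chi$. Lemma A.1 shows that $\langle\nabla V,\nabla H\rangle$ has bounded variance. The quantity $\Delta H-\langle\nabla V,\nabla H\rangle$ has mean zero, so by (11) it equals $2NF^\circ+o_{L^2}(N)$. Integration by parts now gives

$$\mathbb E\,F^\circ e^{\mathrm itF^\circ}=-\frac{\mathrm it}{2N}\,\mathbb E\,\langle\nabla H,\nabla F\rangle e^{\mathrm itF^\circ}+o(1),$$

locally uniformly in $t$. By (11), $-\langle\nabla H,\nabla F\rangle/2N\to\iint g''(w+w')\,d\chi\,d\chi$. Solving this differential equation for the characteristic function shows that $F^\circ$ is asymptotically normal with that variance. So $\int T_0\,d\nu$, once centered, is asymptotically normal, with covariance kernel

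$$g(u)-2(1-\eta\partial)g(u+\eta)+(1-\eta\partial)^2g(u+2\eta). \tag{13}$$

*The term $T_1$.* By (11), its conditional covariance kernel tends to

$$\frac\eta{4u}-\frac12(1-2\eta\partial)\frac\eta{u+\eta}+\frac14(1-2\eta\partial)^2\frac\eta{u+2\eta}. \tag{14}$$

*The term $T_2$.* Conditioning on the Brownian path up to time $q\delta$ multiplies the covariance of the $k$th Hermite components by $q^k$. So (11) and (12) give, for $0\le q\le1$,

$$\sum_{k\ge1}q^k\,\mathbb E_s[f_{w,k}f_{w',k}]\to\int_0^q\frac{\eta\,dx}{u+2\eta(1-x)}=g(u+2\eta(1-q))-g(u+2\eta)$$

in probability. The sums of absolute values of the coefficients are tight, so each coefficient converges. Its limit is $c_k(u)$, where $\sum_{k\ge0}c_k(u)q^k=g(u+2\eta(1-q))$. The same holds for the $w$-derivatives.

The terms of $T_2$ with $k>k_0$ have total second moment $O(1/k_0)$. For $f_{w,k}$ this follows from the third derivative bound in C.2, and for $\partial_wf_{w,k}$ from $\delta\,\mathbb E|\nabla\ell_w'|^2\le C$. Hence the conditional covariance kernel of $T_2$ tends to

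$$\sum_{k\ge2}\big(\tfrac k2-1+\eta\partial\big)^2c_k(u). \tag{15}$$

*Joint normality.* Given $s$, the terms $T_1$ and $T_2$ are orthogonal. Truncate $T_2$ at $k_0$. By Stone–Weierstrass, any finitely supported sequence in $k$ is a uniform limit of linear combinations of sequences $q^k$ with $0<q<1$. Thus $T_1+T_2$ is approximated in $L^2$, uniformly in $n$, by $T_1$ plus centered linear combinations of

$$\sum_kq^kf_{w,k}=\mathbb E\big[\ell_w(X_0+qB+\sqrt{1-q^2}\,\tilde B)\mid s,B\big]$$

and their $w$-derivatives, where $\tilde B$ is an independent copy of $B$.

As functions of the standard Gaussian $B/\sqrt\delta$, these have gradients bounded in $L^4$. Their Hessians have operator norm $O(\delta)$, since $\|\nabla^2\ell_w\|$ and $\|\nabla^2\ell_w'\|$ are bounded. The same is true after integrating against $\nu$.

Chatterjee's inequality now gives conditional asymptotic normality; the case of vanishing variance is trivial. The limiting conditional variance is deterministic, so this limit is independent of that of $T_0$.

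*Summing the kernels.* The last terms of (13) and (14) are the terms $k=0,1$ missing from (15). The completed sum is

$$\big(\tfrac12q\partial_q-1+\eta\partial\big)^2g(u+2\eta(1-q))\Big|_{q=1}=g(u)+\frac\eta{4u}.$$

Adding the remaining terms gives the total kernel

$$\Gamma(u)=\log\Big(1+\frac\eta u\Big)+\frac\eta{2u}-\frac{3\eta}{2(u+\eta)}-\frac{\eta^2}{(u+\eta)^2}=\frac12\int_0^\infty e^{-xu}\psi(\eta x)\frac{dx}x.$$

Put $b_\varepsilon=\sqrt{b^2+\varepsilon^2}$. In the variable $w$, the full measure $\nu$ has density $\frac2\pi w/\sqrt{w^2-b_\varepsilon^2}$ on $w>b_\varepsilon$. Its Laplace transform is $\frac2\pi\omega(b_\varepsilon x)/x$. We conclude that $\Lambda^\circ\Rightarrow N(0,\sigma_{(\varepsilon)}^2)$, where

$$\sigma_{(\varepsilon)}^2=\iint\Gamma(w+w')\,d\nu\,d\nu=\frac2{\pi^2}\int_0^\infty\omega(b_\varepsilon x)^2\,\psi(\eta x)\,\frac{dx}{x^3}. \tag{16}$$

This variance increases with $\eta$. For each $n$, the mean $\mathbb E\Lambda$ is continuous in $\delta$ and vanishes at $\delta=0$. Proposition 3.2 therefore gives $\Lambda\Rightarrow N(-\sigma_{(\varepsilon)}^2/2,\sigma_{(\varepsilon)}^2)$ for the smoothed chain.

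### C.5 Removing the Smoothing

We have $0\le1-v'(s)\le\varepsilon^2/(\varepsilon^2+s^2)$. Interpolate linearly between the potentials $\|X\|_*$ and $V$. Under every intermediate law, Lemma A.1 bounds the standard deviation of $V-\|X\|_*$ by $C\varepsilon$, with $C$ absolute. This standard deviation bounds the $L^1$ norm of the derivative of the density along the interpolation. So the two targets are within $C\varepsilon$ in total variation.

Next we compare the proposals. The map $S_{\delta/2}$ lowers a singular value $s$ by $\frac\delta2\min(1,2s/\delta)$. When $\delta\le2\varepsilon$, we have $v'(s)\le\min(1,2s/\delta)\le1$. The squared distance between the two proposal means is thus at most $\delta^2\varepsilon^2R_{\varepsilon^2}(X)$.

Let $\mu$ and $\mu_\varepsilon$ be the laws of $(X,X')$ for the original and smoothed chains. By Lemma B.1,

$$\limsup_n\mathrm{TV}(\mu,\mu_\varepsilon)\le C\varepsilon+\limsup_n\big(\delta\varepsilon^2\,\mathbb ER_{\varepsilon^2}\big)^{1/2}\le C\varepsilon+\sqrt{\eta\varepsilon}.$$

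As $\varepsilon\to0$, the variance (16) tends to (2) by monotone convergence. Proposition 3.1 completes the proof of Theorem 3.3. ∎

## Appendix D: Rectangular Limit Proof

Here $d\asymp n$ and $\delta=O(n^{1/3})$. We take $X=\operatorname{diag}(s)$, with $s$ distributed as in (4) for $v(s)=s$.

*Extreme singular values.* For any $x,s_j\ge0$, we have $|n^2x^2-s_j^2|\le(1+x^2)(n^2+s_j^2)$. The geometric mean of the left side over $x\in[1,2]$ is at least a constant times $n^2+s_j^2$. By Jensen's inequality, the conditional density of one unordered $s_i/n$, given the others, is at most

$$C^nx^d(1+x^2)^ne^{-nx}.$$

So with probability tending to one, all $s_i/n$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Moreover, $\max_i s_i/n$ is bounded in every $L^p$.

*A smooth surrogate.* Let $\varphi$ be even, smooth and compactly supported, with $\varphi(x)=x$ on $[c_1/2,2c_2]$. Put $\tilde V=n\sum\varphi(s_i/n)=\frac n2\operatorname{tr}\varphi(\hat X/n)+\text{const}$. Fourier inversion, Duhamel's formula and Hölder's inequality give, for $k\ge2$,

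$$|\nabla^k\tilde V[E_1,\dots,E_k]|\le C_kn^{1-k}\min\big(\|E_1\|_*\|E_2\|,\ |E_1||E_2|\big)\prod_{j\ge3}\|E_j\|. \tag{17}$$

Let $B=\sqrt\delta Z$ and $\xi=B-\frac\delta2[I\ 0]$. Both have operator norm $O(n^{2/3})$ in every $L^p$. With probability tending to one, $X'=X+\xi$, and the singular values of both $X$ and $X'$ lie where $\varphi$ is linear. At both points the proximal step is then a gradient step, and $|\nabla\tilde V|^2=n$. On this event, $\Lambda$ equals the trapezoid error

$$\tilde\Lambda=\frac12\int_0^1a(1-a)\,\nabla^3\tilde V(X+a\xi)[\xi,\xi,\xi]\,da.$$

*The remainder.* Write $\tilde\Lambda=\sqrt{\delta^3/n}\,F+\mathcal R$, where $F=\frac{\sqrt n}{12}\nabla^3\tilde V(X)[Z,Z,Z]$. Put $r=\|B\|+\delta$. By (17),

$$|\nabla_B\mathcal R|\le C\sqrt n\,(n^{-3}r^3+n^{-2}\delta r),\qquad|\partial_{s_i}\mathcal R|\le C(n^{-4}r^4+n^{-3}\delta r^2).$$

These bounds are $O(n^{-1/2})$ and $O(n^{-4/3})$ in $L^p$. Apply the Gaussian Poincaré inequality given $s$, and Lemma A.1 with $y=n$ to $\mathbb E_s\mathcal R$. Together they give $\operatorname{Var}\mathcal R=O(n^{-2/3})$.

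*The main term.* Given $s$, the cubic form $F$ has mean zero and variance

$$\kappa(s)^2=\frac n{144}\big(6|\nabla^3\tilde V|^2+9|\nabla\Delta\tilde V|^2\big).$$

By (17), in every $L^p$ and uniformly in $s$,

$$|\nabla_ZF|=O(1),\qquad\|\nabla_Z^2F\|=O(n^{-1}),\qquad|\nabla_Z\partial_{s_i}F|=O(n^{-3/2}).$$

By the Poincaré inequality, the first bound gives $\kappa\le C$ and the third gives $|\partial_i\kappa|\le Cn^{-3/2}$. Lemma A.1 then shows that $\kappa(s)-\kappa_n\to0$ in $L^2$, where $\kappa_n=\mathbb E\kappa(s)$.

For a lower bound, use

$$\Delta\|X\|_*=d\sum_i\frac1{s_i}+\sum_{i\ne j}\frac1{s_i+s_j}.$$

On the event above it gives $|\nabla\Delta\tilde V|^2\ge\sum_id^2/s_i^4$, which is at least a constant times $1/n$. So $\kappa_n$ is bounded away from zero.

Chatterjee's inequality now yields $F/\kappa_n\Rightarrow N(0,1)$. Proposition 3.2, with $c_n(\delta)=\mathbb E\tilde\Lambda$, completes the proof of Theorem 3.4. ∎
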